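\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\CP}{C_{\mathrm{P}}}
\newcommand{\CLS}{C_{\mathrm{LS}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}

\title{Sharp Error Bounds for Two-Gradient Runge--Kutta Langevin Monte Carlo
under a Poincar\'e Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
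\maketitle

\begin{abstract}
Discretized Langevin diffusions are standard tools for sampling in high dimension,
and their cost is governed by the dependence of the bias on the dimension $d$ and
the stepsize $h$. Yang and Wang introduced a stochastic Runge--Kutta sampler with
two gradient evaluations per step, RKLMC-2G. They bounded its $\W_2$-error by
$O(d^{3/2}h^{3/2})$, uniformly in time, assuming a log-Sobolev inequality,
dissipativity and three Lipschitz derivatives. We prove the uniform-in-time bound
$O(d^{1/2}h^{3/2})$ for the same algorithm, for $h\lesssim d^{-1/3}$, assuming only
a Lipschitz gradient and a Poincar\'e inequality. Under a log-Sobolev inequality the
restriction on $h$ is dimension-free, and the mixing time falls from
$\widetilde O(d\epsilon^{-2/3})$ to $\widetilde O(d^{1/3}\epsilon^{-2/3})$. This
rate was previously known for Heun's method with a strongly convex potential. We
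show that the bound is sharp in $d$ and $h$, and that it fails for both
three-gradient examples of Yang and Wang. The proof rests on a shifted
$\chi^2$-divergence that contracts under a Poincar\'e inequality.
\end{abstract}

\section{Introduction}

Many computations in Bayesian inference, machine learning and statistical physics
require samples from a distribution $\pi(\dd x)\propto e^{-U(x)}\dd x$ on $\R^d$.
Langevin Monte Carlo (LMC) methods produce them by discretizing the diffusion
\begin{equation}\label{eq:sde}
\dd X_t=-\nabla U(X_t)\,\dd t+\sqrt2\,\dd W_t,
\end{equation}
which is reversible with respect to $\pi$. For strongly convex $U$ with a Lipschitz
gradient, the classical bound on the $\W_2$-bias of the Euler scheme is
$O(\sqrt{dh})$ \cite{DM}. Pedrotti and Whalley \cite{PW} improved it to the optimal
$O(\sqrt d\,h)$.

A higher order in $h$ needs a better integrator. Li et al.\ \cite{Li} obtained
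$O(d^{3/2}h^{3/2})$ for a Runge--Kutta scheme with three gradient evaluations, for
strongly convex $U$ with three Lipschitz derivatives. Yang and Wang \cite{YW}
constructed a family of such schemes, one of which (RKLMC-2G) uses only two
gradients. Their Theorem 2.6 gives the same bound with strong convexity replaced by
dissipativity and a log-Sobolev inequality (LSI). Both proofs compare the algorithm
with the diffusion path by path, although sampling concerns only laws. This suggests
a first question.

\medskip
\noindent{\bf (Q1).} {\it What is the true dimension dependence of RKLMC-2G, and
does the order $3/2$ require higher derivatives of $U$?}
\medskip

The closest result is due to Chen, Chewi, Lu and Zhang \cite[Theorem 3.1]{CCLZ}.
They proved that Heun's method, another two-gradient scheme, has the sharp bias
$O(\sqrt d\,h^{3/2})$ when $U$ is strongly convex with a Lipschitz gradient. Their
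proof sums local errors using the $\W_2$-contractivity of the numerical kernel,
which comes from strong convexity.

\medskip
\noindent{\bf (Q2).} {\it Can the error $O(\sqrt d\,h^{3/2})$ hold uniformly in
time without convexity, and even for targets whose tails are too heavy for an LSI?}
\medskip

Two standard routes are unavailable here. The argument of \cite{YW} uses an estimate
$\W_2(\nu p_t,\pi)\le Ke^{-\eta t}\W_2(\nu,\pi)$ for the diffusion, which a
Poincar\'e inequality does not provide. Analyses under a Poincar\'e inequality, such
as \cite{CELSZ}, work instead with $\chi^2$ or R\'enyi divergences. But at the
stepsizes of interest, $h\approx d^{-1/3}$, the law of the chain can be almost
singular with respect to $\pi$ (see Appendix \ref{app:lower}). We therefore use a
version of the $\chi^2$-divergence in which small displacements are cheap.

\paragraph{Contributions.}
\begin{itemize}
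\item For RKLMC-2G we improve the bound of \cite{YW} from $d^{3/2}h^{3/2}$ to
$d^{1/2}h^{3/2}$, with no logarithmic loss. Dissipativity and the Lipschitz
conditions on $\nabla^2U$ and $\nabla^3U$ are removed.
\item We weaken the LSI to a Poincar\'e inequality. The bias bound has the same
dependence on $d$, $h$ and the condition number as the strongly convex bound of
\cite{CCLZ}. We know of no earlier bound of this order for a discretization of
\eqref{eq:sde} under a Poincar\'e inequality.
\item We prove a matching lower bound in $d$ and $h$. We also show that the
improvement cannot extend to the whole family in \cite{YW}.
\end{itemize}

Several ingredients come from earlier work. A discrete Poisson corrector, estimated
by spectral calculus, is used in \cite{PW,CCLZ}. Conditioning on the endpoint of a
step and comparing with a displaced copy of $\pi$ is the strategy of \cite{CCLZ}.
The fact that Gaussian noise absorbs centered errors is exploited in
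\cite{SN,PaW,CCLZ}. Shifted divergences originate in \cite{FMTT}; see \cite{AC,BE}
for related quantities and their links with Harnack inequalities. Our use of
sup-convolutions follows \cite{Mau,BGL}. The new steps are a contraction property of
our divergence under a Poincar\'e inequality, and local error estimates that hold
under every Lipschitz tilt of the law. The latter need a Lipschitz corrector, which
we build from splines.

Our results concern the error of a fixed, unadjusted scheme. More elaborate samplers
need fewer queries under log-concavity or an LSI \cite{CCRZ,Guo}, and we claim no
record for query complexity over all algorithms.

Section \ref{sec:main} states the results and Section \ref{sec:overview} explains
the proof. Section \ref{sec:examples} gives examples and Section \ref{sec:concl}
concludes. Complete proofs are in the appendices.

\section{Main Results}\label{sec:main}

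\subsection{Notation}

The letters $c,C$ denote positive universal constants that may change from line to
line, and $\widetilde O$ hides logarithms. We write $|\cdot|$ for the Euclidean
norm, $\|\cdot\|$ for the operator norm, $\mu(f)=\int f\,\dd\mu$ and
$\|f\|_\mu=\mu(|f|^2)^{1/2}$. The quadratic Wasserstein distance is $\W_2$. For a
probability measure $\nu$, put
\[
\chi^2(\nu|\pi)=\Big\|\frac{\dd\nu}{\dd\pi}\Big\|_\pi^2-1,\qquad
M(\nu)=\iint|x-y|^2\,\nu(\dd x)\,\pi(\dd y),
\]
with $\chi^2(\nu|\pi)=\infty$ if $\nu\not\ll\pi$. The semigroup of \eqref{eq:sde} is
$p_t$, and $q_n$ is the $n$-step kernel of the algorithm.

\subsection{Runge--Kutta LMC Algorithms}

Let $\Delta W_n=W_{(n+1)h}-W_{nh}$ and
$\Delta Z_n=\int_{nh}^{(n+1)h}(W_t-W_{nh})\,\dd t$. The schemes of \cite{YW} are
\begin{equation}\label{eq:family}
\begin{aligned}
\Phi^0&=Y_n,\qquad
\Phi^1=Y_n-a_{11}h\nabla U(Y_n)+\sqrt2\,b_1\Delta Z_n/h,\\
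\Phi^2&=Y_n-a_{21}h\nabla U(Y_n)-a_{22}h\nabla U(\Phi^1)+\sqrt2\,b_2\Delta Z_n/h,\\
Y_{n+1}&=Y_n-h\textstyle\sum_{i=0}^2\alpha_i\nabla U(\Phi^i)+\sqrt2\,\Delta W_n .
\end{aligned}
\end{equation}
With $a_0=b_0=0$, $a_1=a_{11}$ and $a_2=a_{21}+a_{22}$, the coefficients satisfy
\begin{equation}\label{eq:order}
\textstyle\sum\alpha_i=1,\qquad \sum\alpha_ia_i=\frac12,\qquad
\sum\alpha_ib_i=1,\qquad \sum\alpha_ib_i^2=\frac32 .
\end{equation}
RKLMC-2G has a single nontrivial stage, with $a_i=\frac34$, $b_i=\frac32$ and weight
$\frac23$. Setting $\xi_n=3\sqrt2\,\Delta Z_n/(2h)$ and
$\xi_n'=\sqrt2\,\Delta W_n-\xi_n$, it reads
\begin{equation}\label{eq:scheme}
\begin{aligned}
\Phi_n&=Y_n-\tfrac{3h}4\nabla U(Y_n)+\xi_n,\\
Y_{n+1}&=Y_n-\tfrac h3\nabla U(Y_n)-\tfrac{2h}3\nabla U(\Phi_n)+\xi_n+\xi_n'.
\end{aligned}
\end{equation}
In each coordinate, $\Delta Z_n$ has variance $h^3/3$ and covariance $h^2/2$ with
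$\Delta W_n$. Hence
\begin{equation}\label{eq:noise}
\xi_n\sim\mathrm N(0,\tfrac{3h}2I)\quad\text{and}\quad
\xi_n'\sim\mathrm N(0,\tfrac h2I)\quad\text{are independent.}
\end{equation}
They have the law of the increments of $\sqrt2\,W$ over $[0,\frac{3h}4]$ and
$[\frac{3h}4,h]$. Thus $\Phi_n$ can be viewed as an Euler prediction of the
diffusion at time $\frac{3h}4$. Unless stated otherwise, $q_n$ refers to
\eqref{eq:scheme}.

\subsection{Main Results}

We use one smoothness condition and one of two functional inequalities.

\begin{assumption}[Gradient Lipschitz condition]\label{ass:lip}
$U\in\mathcal C^2(\R^d)$ and $\|\nabla^2U(x)\|\le L$ for all $x$.
\end{assumption}

\begin{assumption}[Poincar\'e inequality]\label{ass:pi}
For some $\CP\ge1/L$ and all bounded Lipschitz $f$,
$\Var_\pi(f)\le \CP\,\pi(|\nabla f|^2)$.
\end{assumption}

\begin{assumption}[Log-Sobolev inequality]\label{ass:lsi}
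For some $\CLS\ge1/L$ and all bounded Lipschitz $f$,
$\Ent_\pi(f^2)\le2\CLS\,\pi(|\nabla f|^2)$.
\end{assumption}

Assumption \ref{ass:lsi} implies Assumption \ref{ass:pi}, which implies that $\pi$
has all moments \cite{BaGL}.

\begin{theorem}[Main result for RKLMC-2G]\label{thm:main}
There are universal constants $c,C>0$ with the following property. Let Assumption
\ref{ass:lip} hold, let $Lh\le c$, let $n\ge0$, and let $\nu$ be any initial law.
\begin{enumerate}
\item[(i)] Under Assumption \ref{ass:pi}, put $\kappa=L\CP$. If
$\kappa d(Lh)^3\le c$, then
\[
\W_2(\nu q_n,\pi)\le C\kappa L\,d^{1/2}h^{3/2}
+C\sqrt{\CP\,\chi^2(\nu|\pi)}\;e^{-cnh/\CP}.
\]
\item[(ii)] Under Assumption \ref{ass:lsi}, put $\kappa=L\CLS$. Then
\[
\W_2(\nu q_n,\pi)\le C\kappa L\,d^{1/2}h^{3/2}
+C\sqrt{\kappa M(\nu)}\;e^{-cnh/\CLS}.
\]
\end{enumerate}
\end{theorem}

The extra condition in (i) says only that the bias term is at most a constant times
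$\sqrt{\CP}$. Under the hypotheses of \cite[Theorem 2.6]{YW} one has $M(\nu)=O(d)$,
so (ii) gives $C_1d^{1/2}h^{3/2}+C_2d^{1/2}e^{-\lambda nh}$ with dimension-free
constants. The first term is smaller than theirs by a factor $d$.

\begin{proposition}[Mixing time for RKLMC-2G]\label{prop:mix}
Let $\epsilon\in(0,1]$ and $Lh=c(\epsilon^2/(\kappa d))^{1/3}$ with $c$ small enough.
In case (i), $\W_2(\nu q_n,\pi)\le\epsilon\sqrt{\CP}$ for all
\[
n\ge C\kappa^{4/3}d^{1/3}\epsilon^{-2/3}\log\big(2+\chi^2(\nu|\pi)/\epsilon^2\big).
\]
In case (ii) the same holds with $\CLS$ in place of $\CP$ and $LM(\nu)$ in place of
$\chi^2(\nu|\pi)$.
\end{proposition}

In case (i) the count is $\widetilde O(d^{1/3}\epsilon^{-2/3})$ from a warm start,
meaning that $\chi^2(\nu|\pi)$ is polynomial in $d$. A start with $\log\chi^2$ of
order $d$ lengthens the run by a factor $d$, but it does not affect the bias or the
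stepsize. Table \ref{tab} compares the known bounds.

\begin{table}[ht]
\centering\small
\caption{$\W_2$ guarantees at bounded condition number. Lip.\ is the number of
Lipschitz derivatives of $U$, and Gr.\ the number of gradients per step.}\label{tab}
\begin{tabular}{llccll}
\toprule
Reference / algorithm & Target & Lip. & Gr. & Bias & Mixing time\\
\midrule
\cite{Li} / SRK-LD & strongly convex & 3 & 3 & $d^{3/2}h^{3/2}$ & $\widetilde O(d\epsilon^{-2/3})$\\
\cite{YW} / RKLMC-2G & LSI, dissipative & 3 & 2 & $d^{3/2}h^{3/2}$ & $\widetilde O(d\epsilon^{-2/3})$\\
\cite{PW} / Euler & strongly convex & 1 & 1 & $d^{1/2}h$ & $\widetilde O(d^{1/2}\epsilon^{-1})$\\
\cite{CCLZ} / Heun & strongly convex & 1 & 2 & $d^{1/2}h^{3/2}$ & $\widetilde O(d^{1/3}\epsilon^{-2/3})$\\
This work / RKLMC-2G & LSI & 1 & 2 & $d^{1/2}h^{3/2}$ & $\widetilde O(d^{1/3}\epsilon^{-2/3})$\\
This work / RKLMC-2G & Poincar\'e & 1 & 2 & $d^{1/2}h^{3/2}$ & same, warm start\\
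\bottomrule
\end{tabular}
\end{table}

The next result shows that the rate is sharp, and explains why Theorem
\ref{thm:main} is not stated for every scheme \eqref{eq:family}.

\begin{proposition}[Lower bounds]\label{prop:lower}\leavevmode
\begin{enumerate}
\item[(a)] For every $d$ and every $h\le c$ there is a potential with
$\frac12I\preceq\nabla^2U\preceq\frac32I$ for which RKLMC-2G satisfies
$\lim_n\W_2(\nu q_n,\pi)\ge d^{1/2}h^{3/2}/300$ whenever $M(\nu)<\infty$.
\item[(b)] Consider a scheme \eqref{eq:family}--\eqref{eq:order}, put
$\gamma_i=b_i^2/3-a_i$, and suppose that $\sum_i\alpha_i\delta_{\gamma_i}\ne\delta_0$.
Then there are $c_0>0$ and, for all large $d$, potentials with
$\frac12I\preceq\nabla^2U\preceq\frac32I$ and with $\|\nabla^3U\|$, $\|\nabla^4U\|$
bounded uniformly in $d$, such that this scheme with $h=d^{-1/2}$ satisfies
$\limsup_n\W_2(\nu q_n,\pi)\ge c_0$ for every $\nu$.
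\end{enumerate}
\end{proposition}

The two three-gradient examples in \cite{YW} have $\alpha_1,\alpha_2>0$ and
$(\gamma_1,\gamma_2)=(\frac43,-\frac23)$ and $(-\frac5{12},\frac56)$, so (b) applies
to both. On the same targets and with the same stepsize, RKLMC-2G has bias
$O(d^{-1/4})$.

\section{Overview of Non-asymptotic Error Analysis}\label{sec:overview}

The substitution $x\mapsto\sqrt L\,x$, $h\mapsto Lh$ reduces the upper bounds to the
case $L=1$, with Poincar\'e or log-Sobolev constant $\kappa\ge1$. In this section and
in Appendices \ref{app:harnack}--\ref{app:main} we assume $L=1$ and take $h$ below a
small universal constant.

Let $\cV$ be the set of nonnegative bounded Lipschitz functions on $\R^d$. For
$v\in\cV$ and $t>0$, define
\[
S_tv(y)=\sup_x\,v(x)\,e^{-|x-y|^2/(2t)},\qquad S_0v=v .
\]
The operators $S_t$ preserve $\cV$, are monotone and subadditive, increase with $t$,
and satisfy
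\begin{equation}\label{eq:S}
S_sS_t=S_{s+t},\qquad S_t(v^r)=(S_{rt}v)^r\quad(r\ge1).
\end{equation}
We measure the distance from $\nu$ to $\pi$ by
\[
\cN_s(\nu)=\sup\{\nu(v):\ v\in\cV,\ \|S_sv\|_\pi\le1\}.
\]
This quantity decreases with $s$ and satisfies
$1\le\cN_s(\nu)^2\le1+\chi^2(\nu|\pi)$. We regard $\cN_s^2-1$ as a
$\chi^2$-divergence with shift $s$.

\paragraph{Part 1: Harnack Inequality.}
Running the chain for a time of order one smooths test functions.

\begin{proposition}[Harnack inequality for RKLMC-2G]\label{prop:harnack}
For $1\le n\le1/h$, the transition densities satisfy
\begin{equation}\label{eq:renyi}
\int\frac{q_n(x,z)^2}{q_n(y,z)}\,\dd z\le\exp\Big(\frac{5|x-y|^2}{nh}\Big).
\end{equation}
If also $nh\ge\frac13$, then $(S_{1/15}\,q_nv)^2\le q_n(v^2)$ for all $v\in\cV$.
\end{proposition}

\paragraph{Part 2: Finite-Time Error Bound.}
The discretization error enters only through the next estimate, which concerns the
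chain started from $\pi$. It uses no functional inequality for $\pi$, only a finite
second moment.

\begin{proposition}[Near-invariance of $\pi$]\label{prop:finite}
There is a universal $C_*$ such that, with $\delta=C_*dh^3$,
\[
\pi q_n(v)\le e^{\delta}\,\pi(S_{1/120}\,v)\qquad
\text{for all }v\in\cV\text{ and }0\le n\le1/h .
\]
\end{proposition}

\paragraph{Part 3: Contraction by Shifting.}
A functional inequality for $\pi$ turns an increase of the shift into a contraction.

\begin{proposition}[Contraction and transport]\label{prop:shift}
Let $0<s\le1$ and $\cN_s(\nu)<\infty$. Under Assumption \ref{ass:pi},
\begin{equation}\label{eq:shiftP}
\cN_{4s}(\nu)^2-1\le\Big(1-\frac s{6\kappa}\Big)\big(\cN_s(\nu)^2-1\big),\qquad
\W_2^2(\nu,\pi)\le8\kappa\big(\cN_s(\nu)^2-1\big).
\end{equation}
Under Assumption \ref{ass:lsi},
\begin{equation}\label{eq:shiftLS}
\log\cN_{4s}(\nu)\le\Big(1-\frac s{2\kappa}\Big)\log\cN_s(\nu),\qquad
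\W_2^2(\nu,\pi)\le6\kappa\log\cN_s(\nu).
\end{equation}
\end{proposition}

The second inequality in \eqref{eq:shiftP} is a shifted form of the known bound
$\W_2^2\le2\CP\chi^2$ \cite{Liu}.

\paragraph{Part 4: Uniform-in-Time Error Bound.}
Take $s=1/60$ and $mh\in[\frac13,1]$. Parts 1 and 2 and \eqref{eq:S} give
\[
\|S_{4s}q_mv\|_\pi^2\le\pi q_m(v^2)\le e^\delta\,\pi\big(S_{s/2}(v^2)\big)
=e^\delta\,\|S_sv\|_\pi^2 .
\]
Since $q_m$ preserves $\cV$, it follows that
\begin{equation}\label{eq:block}
\cN_s(\nu q_m)^2\le e^\delta\,\cN_{4s}(\nu)^2 .
\end{equation}
Part 3 bounds the right side in terms of $\cN_s(\nu)$, with a strict gain. Iterating
proves Theorem \ref{thm:main}; see Appendix \ref{app:main}.

\section{Examples}\label{sec:examples}

\paragraph{1) Two-mode Gaussian mixture.}
The mixture $\frac12\mathrm N(a,I)+\frac12\mathrm N(-a,I)$ with $|a|=2$ is a test
case in \cite{YW}. After a rotation it is the product of a fixed one-dimensional
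mixture and a standard Gaussian, so $L$ and $\CLS$ do not depend on $d$. Started at
the origin, RKLMC-2G mixes in $\widetilde O(d^{1/3}\epsilon^{-2/3})$ steps.

\paragraph{2) A non-convex target with exponential tails.}
Let $U(x)=\sum_{i=1}^d\big((1+x_i^2)^{1/2}+2\cos x_i\big)$, so that $L\le3$. Each
factor of $\pi$ is a bounded perturbation of a log-concave law, and tensorization
gives $\CP=O(1)$ \cite{BaGL}. The potential is not convex. It grows linearly, so it
satisfies neither an LSI nor the dissipativity condition of \cite{YW}. None of the
earlier results in Table \ref{tab} applies, while Theorem \ref{thm:main}(i) gives
the bias $O(d^{1/2}h^{3/2})$.

\section{Conclusion and Future Work}\label{sec:concl}

For targets with a Lipschitz gradient and a Poincar\'e inequality, at bounded
condition number and for $h\lesssim d^{-1/3}$, the worst-case $\W_2$-bias of RKLMC-2G
has exact order $d^{1/2}h^{3/2}$. We have not determined the optimal power of
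$\kappa$. Also, the example in Proposition \ref{prop:lower}(a) has a third derivative
of order $h^{-1/2}$, so it does not exclude better rates for smoother potentials.

\appendix

\section{Proof of Proposition \ref{prop:harnack}}\label{app:harnack}

Write $G=\nabla U$ from now on. We use coupling by change of measure, as in
\cite{ATW,AC}. The update can be written
\[
Y_{k+1}=\Phi_k+\tfrac{5h}{12}G(Y_k)-\tfrac{2h}3G(\Phi_k)+\xi_k',
\]
which also shows that the transition densities exist and are positive. Let
$(Y_k,\Phi_k)$ start at $x$. Put $e_k=(1-k/n)(y-x)$, $\tilde Y_k=Y_k+e_k$ and
$\tilde\Phi_k=\Phi_k+e_{k+1}$. Then $(\tilde Y_k,\tilde\Phi_k)$ follows
\eqref{eq:scheme} from $y$ with noises $\xi_k+u_k$ and $\xi_k'+u_k'$, where
\begin{align*}
u_k&=e_{k+1}-e_k+\tfrac{3h}4\big(G(\tilde Y_k)-G(Y_k)\big),\\
u_k'&=\tfrac{2h}3\big(G(\tilde\Phi_k)-G(\Phi_k)\big)
-\tfrac{5h}{12}\big(G(\tilde Y_k)-G(Y_k)\big).
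\end{align*}
Since $h\le1/n$, we have $|u_k|\le\frac7{4n}|x-y|$ and
$|u_k'|\le\frac{13}{12n}|x-y|$.

Each shift depends only on the earlier noises in the order
$\xi_0,\xi_0',\xi_1,\dots$. The density of $\mathrm N(u,aI)$ with respect to
$\mathrm N(0,aI)$ has second moment $e^{|u|^2/a}$. By \eqref{eq:noise} and successive
conditioning, the density of the shifted noise sequence with respect to the original
one has second moment at most
\[
\exp\Big(\Big[\tfrac23\big(\tfrac74\big)^2+2\big(\tfrac{13}{12}\big)^2\Big]
\frac{|x-y|^2}{nh}\Big)\le\exp\Big(\frac{5|x-y|^2}{nh}\Big).
\]
As $\tilde Y_n=Y_n$, data processing gives \eqref{eq:renyi}. If $nh\ge\frac13$,
Cauchy--Schwarz yields $(q_nv(x))^2e^{-15|x-y|^2}\le q_n(v^2)(y)$. Taking the
supremum over $x$ completes the proof. \qed

\section{Proof of Proposition \ref{prop:finite}}\label{app:finite}

\subsection{Preliminaries}

Write $\nu\preceq_{t,a}\nu'$ if $\nu(v)\le e^a\nu'(S_tv)$ for all $v\in\cV$. By
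\eqref{eq:S}, such relations can be chained, and the parameters add. Because
$S_t(v+\varepsilon)\le S_tv+\varepsilon$, it suffices to test $v=e^\psi$ with $\psi$
bounded and Lipschitz. Then $S_te^\psi=e^{H_t\psi}$, where
\[
H_t\psi(y)=\sup_x\{\psi(x)-|x-y|^2/(2t)\}.
\]
This function is Lipschitz in $(t,y)$ and solves
$\partial_tH_t\psi=\frac12|\nabla H_t\psi|^2$ almost everywhere
\cite[Section 3.3]{Ev}.

A \emph{tilt} is a probability measure $\mu=e^\varphi\pi$ with $\varphi$ bounded and
Lipschitz. Its Fisher information is $I(\mu)=\mu(|\nabla\varphi|^2)$.

Call a random vector $Y$ \emph{$\sigma$-regular} if it is a function of independent
standard Gaussian vectors and Brownian motions that is $\sigma$-Lipschitz in the
Cameron--Martin norm. Gross's inequality \cite{Gr} gives
\begin{equation}\label{eq:gross}
\Ent\big(e^{\psi(Y)}\big)\le\tfrac{\sigma^2}2\,\E\big[|\nabla\psi|^2(Y)\,e^{\psi(Y)}\big]
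\end{equation}
for bounded Lipschitz $\psi$, where $|\nabla\psi|$ denotes the local slope. Herbst's
argument \cite{AMS} yields
\begin{equation}\label{eq:herbst}
\E e^{\langle u,Y-\E Y\rangle}\le e^{\sigma^2|u|^2/2},\qquad
\E e^{\lambda|Y|^2}\le e^{2\lambda\E|Y|^2}\quad\text{for }0\le\lambda\le\tfrac1{4\sigma^2}.
\end{equation}
For the second bound, note that $K(\lambda)=\log\E e^{\lambda|Y|^2}$ satisfies
$\lambda K'-K\le2\sigma^2\lambda^2K'$, so that $(\lambda^{-1}-2\sigma^2)K(\lambda)$
is nonincreasing. We also use the entropy inequality
\begin{equation}\label{eq:dv}
\E_{\QQ}f\le\KL(\QQ|\PP)+\log\E_{\PP}e^f .
\end{equation}

\subsection{Perturbing the Initial Point}

The next lemma shows that a random perturbation of the initial point acts mainly
through its mean. Its fluctuations are damped by a factor $\omega_n$.

\begin{lemma}\label{lem:pert}
Let $0\le n\le1/h$ and $0<\sigma^2\le h/40$. Let $X\sim\pi$ be independent of a
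Brownian motion $B$. Suppose that $F:\R^d\to\R^d$ and each map $Z(\cdot,B)$ are
$\frac14$-Lipschitz, and that $Z(x,B)$ is $\sigma$-regular for each $x$. Put
\[
m(x)=|\E Z(x,B)|,\quad w(x)=\big(\E|Z(x,B)|^2\big)^{1/2},\quad
\omega_0=1,\quad\omega_n=h+\frac{\sigma}{\sqrt{nh}}\ \ (n\ge1).
\]
Assume that for some $A,A'\ge0$ and every tilt $\mu$,
\begin{equation}\label{eq:hyp}
\|m\|_\mu+\omega_n\|w\|_\mu\le A+A'\sqrt{I(\mu)} .
\end{equation}
Let $\nu_\theta$ be the law of $X+F(X)+\theta Z(X,B)$. Then
$\nu_1q_n\preceq_{t,\,CA^2/t}\nu_0q_n$ for all $t\ge C(A'+\sigma)$.
\end{lemma}

\begin{proof}
\emph{Step 1: interpolation.}
Run \eqref{eq:scheme} from $Y_0=X+F(X)+\theta Z$, with noises that are independent of
$(X,B)$ and the same for all $\theta\in[0,1]$. The Jacobian of step $k$ is
\[
J_k=I-\tfrac h3\nabla^2U(Y_k)-\tfrac{2h}3\nabla^2U(\Phi_k)
\big(I-\tfrac{3h}4\nabla^2U(Y_k)\big),\qquad\|J_k-I\|\le2h .
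\]
Products of at most $n$ such matrices have norm at most $e^2$.

Fix a bounded Lipschitz $\psi$, and set $\psi_\theta=H_{(1-\theta)t}\psi$ and
$g(\theta)=\E e^{\psi_\theta(Y_n)}$. Then $g$ is Lipschitz, with
$g(0)=\nu_0q_n(S_te^\psi)$ and $g(1)=\nu_1q_n(e^\psi)$. The law of $Y_n$ has a
density; for $n=0$ this holds because $X\mapsto Y_0$ is bi-Lipschitz. So the chain
rule applies almost surely for almost every $\theta$. Fix such a $\theta$ and define
\[
\dd\QQ=g(\theta)^{-1}e^{\psi_\theta(Y_n)}\dd\PP,\qquad
D^2=\E_\QQ|\nabla\psi_\theta(Y_n)|^2 .
\]
Then
\begin{equation}\label{eq:logg}
(\log g)'(\theta)=\E_\QQ\langle\nabla\psi_\theta(Y_n),J_{n-1}\cdots J_0Z\rangle
-\tfrac t2D^2 .
\end{equation}

\emph{Step 2: the size of the tilt.}
Under $\QQ$, the law of $X$ is the tilt $\mu=f\pi$ with
$f(x)=\E[e^{\psi_\theta(Y_n)}\mid X=x]/g(\theta)$. Since $Y_n$ is $C$-Lipschitz in
$X$, for almost every $x$ we have
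\[
|\nabla f(x)|\le C\,\E\big[|\nabla\psi_\theta(Y_n)|e^{\psi_\theta(Y_n)}\mid X=x\big]/g(\theta).
\]
Cauchy--Schwarz then gives $I(\mu)\le CD^2$.

Let $\PP_x,\QQ_x$ be the conditional laws given $X=x$. The point $Y_n$ is
$C$-Lipschitz in $Z$ and in each of the $2n$ noises, whose variances are at most
$2h$. As $nh\le1$, it is $C$-regular under $\PP_x$. Hence \eqref{eq:gross} gives
\begin{equation}\label{eq:condent}
\int\KL(\QQ_x|\PP_x)\,\mu(\dd x)\le CD^2 .
\end{equation}

\emph{Step 3: conditional means of $Z$.}
Put $\bar Z_0=Z$, and $\bar Z_k=\E_\PP[Z\mid X,Y_k]$ for $1\le k\le n$. Fix $x$ and
$k\ge1$, and work under $\PP_x$. Let $\rho(y|z)$ be the density of $Y_k$ given $Z=z$,
and let $\rho(y)$ be its marginal density. The law of $Z$ given $Y_k=y$ has density
$\rho(y|z)/\rho(y)$ with respect to the law of $Z$. Apply \eqref{eq:dv} to linear
functions of $Z$, use the first bound in \eqref{eq:herbst}, and optimize over $u$:
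\[
\frac{|\bar Z_k-\E Z|^2}{2\sigma^2}\le
\E\Big[\log\frac{\rho(Y_k|Z)}{\rho(Y_k)}\,\Big|\,Y_k\Big].
\]
Let $Z'$ be an independent copy of $Z$. Jensen's inequality for the exponential and
for the reciprocal, followed by \eqref{eq:renyi}, gives
\[
\E\exp\frac{|\bar Z_k-\E Z|^2}{2\sigma^2}
\le\E\int\frac{\rho(y|Z)^2}{\rho(y|Z')}\,\dd y
\le\E\exp\frac{5|Z-Z'|^2}{kh}\le\exp\frac{20\,w(x)^2}{kh}.
\]
The last step uses \eqref{eq:herbst}: the vector $Z-Z'$ is $\sqrt2\sigma$-regular,
and $5/(kh)\le1/(8\sigma^2)$.

Now apply \eqref{eq:dv} to $\QQ_x$ and $\PP_x$, integrate with respect to $\mu$, and
use \eqref{eq:condent}. With $z_k=(\E_\QQ|\bar Z_k|^2)^{1/2}$, this gives
\begin{equation}\label{eq:zk}
z_k\le\|m\|_\mu+C\sigma D+\frac{C\sigma}{\sqrt{kh}}\|w\|_\mu\quad(k\ge1),
\qquad z_0\le C\sigma D+C\|w\|_\mu .
\end{equation}
The bound on $z_0$ follows in the same way from \eqref{eq:herbst} with
$\lambda=1/(4\sigma^2)$.

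\emph{Step 4: conclusion.}
Write $J_{n-1}\cdots J_0=\sum_{k=0}^nT_k$, where $T_n=I$ and
$T_k=J_{n-1}\cdots J_{k+1}(J_k-I)$ for $k<n$. Then $\|T_k\|\le Ch$ for $k<n$. Both
$T_k$ and $Y_n$ are functions of $Y_k$ and of noises that are independent of
$(X,B,Y_k)$ under $\PP$. Therefore
\[
\E_\QQ\langle\nabla\psi_\theta(Y_n),T_kZ\rangle
=\E_\QQ\langle\nabla\psi_\theta(Y_n),T_k\bar Z_k\rangle .
\]
For $n\ge1$ we have $h\sum_{k=1}^{n-1}(kh)^{-1/2}\le2\le2(nh)^{-1/2}$. By
\eqref{eq:zk}, \eqref{eq:hyp} and Step 2, the expectation in \eqref{eq:logg} is at most
\[
D\Big(z_n+Ch\sum_{k<n}z_k\Big)
\le CD\big(\|m\|_\mu+\omega_n\|w\|_\mu+\sigma D\big)
\le CAD+C(A'+\sigma)D^2 .
\]
The condition on $t$ now gives $(\log g)'\le CAD-tD^2/4\le CA^2/t$. Integrating over
$\theta$ proves the lemma.
\end{proof}

\subsection{A Lipschitz Corrector}

Let $\ell=\lceil\log(1/h)\rceil$, so that $(\ell+1)h\le1$ for small $h$. In reversed
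time and in units of $h$, the quadrature error of \eqref{eq:scheme} is described by
the $1$-periodic signed measure
\[
\Lambda=\mathrm{Leb}-\sum_{j\in\mathbb Z}\big(\tfrac23\delta_{j+1/4}+\tfrac13\delta_j\big).
\]
Let $\tau(a)$ be the probability that a sum of $\ell$ independent uniform variables
on $[0,1]$ exceeds $a$. Then $\beta(a)=\tau(a-1)-\tau(a)$ is the density of a sum of
$\ell+1$ such variables, and $\sum_j\beta(a+j)=1$. Define measures on $(0,\infty)$ by
\[
\vartheta_0=\mathbf 1_{(0,1]}\Lambda,\qquad\vartheta_1=\tau\Lambda,\qquad
\vartheta_2=\beta\Lambda .
\]
They are supported in $[0,\ell+1]$, with total variations at most $2$, $2\ell$ and
$2$. Since $\tau(a-1)=1$ for $a\le1$,
\begin{equation}\label{eq:measures}
\delta_1*\vartheta_1-\vartheta_1+\vartheta_0=\vartheta_2 .
\end{equation}
The corrector and its residual are
\[
\Gamma=h\int p_{ah}G\;\vartheta_1(\dd a),\qquad R=h\int p_{ah}G\;\vartheta_2(\dd a).
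\]
By \eqref{eq:measures}, they satisfy the approximate Poisson equation
\begin{equation}\label{eq:poisson}
p_h\Gamma-\Gamma+h\int p_{ah}G\;\vartheta_0(\dd a)=R .
\end{equation}

\begin{lemma}\label{lem:corr}
The map $\Gamma$ is $C\ell h$-Lipschitz. For every tilt $\mu$,
\begin{gather*}
\|\Gamma\|_\mu+\mu\big(p_h|\Gamma|^2\big)^{1/2}
\le C\big(h^{3/2}\sqrt d+\ell^2h^2\sqrt{I(\mu)}\big),\\
\|R\|_\mu\le h^{5/2}\sqrt d+C\ell h^2\sqrt{I(\mu)},\qquad
\|G\|_\mu\le\sqrt d+\sqrt{I(\mu)} .
\end{gather*}
\end{lemma}

\begin{proof}
Synchronous coupling shows that $p_tG$ is $e^t$-Lipschitz, which gives the first claim.

\emph{Laplace transforms.}
Write $\hat\vartheta(\lambda)=\int e^{-\lambda a}\vartheta(\dd a)$ for $\lambda\ge0$,
and let $\varpi=6.28\ldots$ be the length of the unit circle. The periodization of
$e^{-\lambda a}\beta(a)$ is continuous. Its $k$th Fourier coefficient, for $k\ne0$, is
$\big((1-e^{-\lambda})/(\lambda+i\varpi k)\big)^{\ell+1}$. Integrate its Fourier series
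against $\Lambda$ over one period. The constant mode contributes nothing, and every
other mode has integral at most one in modulus. Hence
\[
|\hat\vartheta_2(\lambda)|\le2\sum_{k\ge1}\Big(\frac{1-e^{-\lambda}}{\varpi k}\Big)^{\ell+1}
\le h(1-e^{-\lambda})^2\le h\sqrt\lambda .
\]
The measure $\vartheta_0$ annihilates the functions $1$ and $a$, so
$|\hat\vartheta_0(\lambda)|\le\min(2,\lambda^2)$. By \eqref{eq:measures},
\[
|\hat\vartheta_1(\lambda)|
=\frac{|\hat\vartheta_0(\lambda)-\hat\vartheta_2(\lambda)|}{1-e^{-\lambda}}
\le C\min(1,\lambda)\le C\sqrt\lambda .
\]

\emph{Spectral calculus under a tilt.}
By mollification we may assume that $\mu=e^\varphi\pi$ with $\varphi$ smooth and all
its derivatives bounded. Let $X^\mu$ solve \eqref{eq:sde} with the additional drift
$\nabla\varphi$. Its semigroup $p^\mu_t$ is self-adjoint on $L^2(\mu)$, with
Dirichlet form $\mu(|\nabla f|^2)$. Suppose that $|\hat\vartheta(\lambda)|\le K\sqrt\lambda$.
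The spectral theorem, applied to each component of $G$, gives
\[
\Big\|\int p^\mu_{ah}G\;\vartheta(\dd a)\Big\|_\mu^2
\le K^2h\sum_{i=1}^d\mu(|\nabla G_i|^2)\le K^2hd .
\]
Start $X$ and $X^\mu$ at the same point with law $\mu$, and drive them by the same
Brownian motion. Gr\"onwall's lemma gives
$|X_t-X^\mu_t|\le e^t\int_0^t|\nabla\varphi(X^\mu_r)|\,\dd r$. Since $X^\mu$ is
stationary,
\begin{equation}\label{eq:compare}
\big(\E|X_t-X_t^\mu|^2\big)^{1/2}\le e\,t\sqrt{I(\mu)}\qquad(t\le1).
\end{equation}
The same quantity bounds $\|p_tG-p^\mu_tG\|_\mu$. For $\vartheta$ supported in
$[0,\ell+1]$ we conclude that
\[
\Big\|\int p_{ah}G\;\vartheta(\dd a)\Big\|_\mu
\le K\sqrt{hd}+e(\ell+1)h\,\|\vartheta\|_{\mathrm{TV}}\sqrt{I(\mu)} .
\]
Taking $\vartheta=\vartheta_1$ and $\vartheta=\vartheta_2$ bounds $\|\Gamma\|_\mu$ and
$\|R\|_\mu$. Comparing $\Gamma(X_h)$ with $\Gamma(X^\mu_h)$ through
\eqref{eq:compare} gives
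$\mu(p_h|\Gamma|^2)^{1/2}\le\|\Gamma\|_\mu+C\ell h^2\sqrt{I(\mu)}$.

Finally, integration by parts gives
$\|G\|_\mu^2=\mu(\Delta U+\langle G,\nabla\varphi\rangle)\le d+\|G\|_\mu\sqrt{I(\mu)}$,
which implies the last bound.
\end{proof}

\subsection{One-Step Errors in Reversed Time}

Let $\pi_h$ be the law of $X+\Gamma(X)$ for $X\sim\pi$.

\begin{lemma}\label{lem:step}
There is a map $Z(x,B)$ such that $X+\Gamma(X)+Z(X,B)$ has law $\pi_hq_1$ when
$X\sim\pi$ is independent of $B$. It is $C\ell h$-Lipschitz in $x$, and
$C\ell h^{3/2}$-regular for each $x$. With $m,w$ as in Lemma \ref{lem:pert}, every
tilt $\mu$ satisfies
\[
\|m\|_\mu\le C\big(h^{5/2}\sqrt d+\ell^2h^2\sqrt{I(\mu)}\big),\qquad
\|w\|_\mu\le C\big(h^{3/2}\sqrt d+\ell^2h^2\sqrt{I(\mu)}\big).
\]
\end{lemma}

\begin{proof}
Let $(X_t)_{0\le t\le h}$ solve \eqref{eq:sde} from $X_0=x$, driven by $B$. Define
\begin{align*}
y&=X_h+\Gamma(X_h),\qquad
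\Phi=X_{h/4}+\Gamma(X_h)+\int_{h/4}^h\big(G(X_t)-G(y)\big)\dd t,\\
Z(x,B)&=\Gamma(X_h)-\Gamma(x)+\int_0^hG(X_t)\,\dd t-\tfrac h3G(y)-\tfrac{2h}3G(\Phi).
\end{align*}

\emph{The law.}
If $X_0\sim\pi$, then $(X_{h-t})_{t\le h}$ is again a stationary Langevin diffusion.
Its driving Brownian motion $W$ is independent of $X_h$ and is given by
$\sqrt2\,W_t=X_{h-t}-X_h+\int_{h-t}^hG(X_r)\,\dd r$. By \eqref{eq:noise}, we may run
one step of \eqref{eq:scheme} from $y\sim\pi_h$ with $\xi=\sqrt2\,W_{3h/4}$ and
$\xi+\xi'=\sqrt2\,W_h$. Substitution shows that the stage is $\Phi$ and the output is
$X_0+\Gamma(X_0)+Z(X_0,B)$.

\emph{Regularity.}
As a function of the path $(X_t)$, the vector $Z$ is $C\ell h$-Lipschitz in the
supremum norm. The path is $C$-Lipschitz in $x$ and in $B$ for that norm. On $[0,h]$,
the supremum norm is at most $\sqrt h$ times the Cameron--Martin norm. This proves
both regularity claims.

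\emph{Moments.}
Write $Z=\Gamma(X_h)-\Gamma(x)+E_1+E_2$, where
\[
E_1=h\int G(X_{ah})\,\vartheta_0(\dd a),\qquad
E_2=\tfrac h3\big(G(X_h)-G(y)\big)+\tfrac{2h}3\big(G(X_{h/4})-G(\Phi)\big).
\]
Let $\Omega=\sup_{t\le h}|X_t-x|$. Since $\vartheta_0$ has total mass zero,
$|E_1|\le2h\Omega$. The definitions of $y$ and $\Phi$ give
$|E_2|\le Ch|\Gamma(X_h)|+Ch^2\Omega$.

Gr\"onwall's lemma gives $\Omega\le C(h|G(x)|+\sup_{t\le h}|B_t|)$. For $x\sim\mu$,
Doob's inequality and Lemma \ref{lem:corr} therefore yield
$(\E\Omega^2)^{1/2}\le C(\sqrt{hd}+h\sqrt{I(\mu)})$. Also, \eqref{eq:poisson} gives
$\E Z(x,B)=R(x)+\E E_2$. Both moment bounds now follow from Lemma \ref{lem:corr}.
\end{proof}

\noindent\textit{Proof of Proposition \ref{prop:finite}.}
The case $n=0$ is trivial, so let $n\ge1$. We apply Lemma \ref{lem:pert} with
$\sigma=C\ell h^{3/2}$ and $A'=C\ell^2h^2$. For small $h$ its Lipschitz conditions
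hold, $\sigma^2\le h/40$, and every $t\ge h/480$ is admissible. Moreover
$\omega_k\le Ch(1+\ell/\sqrt k)$ for $k\ge1$, and $\omega_k\le1$ for all $k$.

First take $(F,Z)=(\Gamma,-\Gamma)$ with $n$ steps, and $(F,Z)=(0,\Gamma)$ with no
steps. Lemma \ref{lem:corr} allows $A=Ch^{3/2}\sqrt d$, so
\[
\pi q_n\preceq_{1/480,\;Cdh^3}\pi_hq_n,\qquad\pi_h\preceq_{1/480,\;Cdh^3}\pi .
\]
Next take $F=\Gamma$ and $Z$ from Lemma \ref{lem:step}, with $k$ steps. We may use
$A=Ch^{3/2}\sqrt d$ for $k=0$, and $A=Ch^{5/2}\sqrt d\,(1+\ell/\sqrt k)$ for
$1\le k<n$. Thus
\[
\pi_hq_1\preceq_{1/480,\;Cdh^3}\pi_h,\qquad
\pi_hq_{k+1}\preceq_{h/480,\;Cdh^4(1+\ell^2/k)}\pi_hq_k .
\]
Chain these relations along $\pi q_n,\ \pi_hq_n,\ \pi_hq_{n-1},\dots,\pi_h,\ \pi$. The
shifts add up to at most $4/480=1/120$. The exponents add up to at most
$Cdh^3\big(1+h\ell^2\log(e/h)\big)\le C_*dh^3$. \qed

\section{Proofs of Proposition \ref{prop:shift}, Theorem \ref{thm:main} and
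Proposition \ref{prop:mix}}\label{app:main}

\noindent\textit{Proof of Proposition \ref{prop:shift}.}
Write $N=\cN_s(\nu)$. We use Kantorovich duality in the form
\begin{equation}\label{eq:kant}
\W_2^2(\nu,\pi)=2t\,\sup_\psi\big\{\nu(\psi)-\pi(H_t\psi)\big\},
\end{equation}
where $\psi$ ranges over bounded Lipschitz functions. If $H_t\psi$ is differentiable
at $y$ and $x$ attains the supremum defining it, then $\nabla H_t\psi(y)=(x-y)/t$.
Using the same $x$ in $H_{2t}\psi(y)$ gives
\begin{equation}\label{eq:gain}
H_{2t}\psi\ge H_t\psi+\tfrac t4|\nabla H_t\psi|^2\qquad\text{almost everywhere.}
\end{equation}

\emph{Contraction under the Poincar\'e inequality.}
Let $u\in\cV$ and $v=S_{2s}u$. We may assume that $\inf u>0$ and $\pi(v)=1$. Put
$V=\Var_\pi(v)$ and $\eta=s/(3\kappa)\le\frac13$. Inequality \eqref{eq:gain} with
$\psi=\log u$ and $t=2s$ gives $(S_{4s}u)^2\ge v^2+s|\nabla v|^2$. Hence
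\begin{equation}\label{eq:c0}
\|S_{4s}u\|_\pi^2\ge1+(1+3\eta)V .
\end{equation}

We bound $\nu(u)$ in two ways. Since $S_su\le v$,
\begin{equation}\label{eq:c1}
\nu(u)^2\le N^2(1+V).
\end{equation}
For the second bound, note that $u(x)\le v(y)/r$ with $r=e^{-|x-y|^2/(4s)}$. Therefore
\[
S_s\big((2u-1)_+\big)\le\sup_{0<r\le1}(2vr-r^2)_+=f(v),\qquad
f(v):=\begin{cases}v^2,&v\le1,\\2v-1,&v\ge1.\end{cases}
\]
The function $f^2$ is $\mathcal C^1$ with second derivative at most $12$, so
$f(v)^2\le1+4(v-1)+6(v-1)^2$. Thus $\|f(v)\|_\pi^2\le1+6V$. As
$u\le\frac12+\frac12(2u-1)_+$, we obtain
\begin{equation}\label{eq:c2}
\nu(u)^2\le\big(\tfrac12+\tfrac12N\sqrt{1+6V}\big)^2\le\tfrac12+\tfrac12N^2(1+6V).
\end{equation}

Let $N_1^2=N^2-\frac\eta2(N^2-1)$. Then $N_1^2\ge(1-\frac\eta2)N^2$, and
$(1-\frac\eta2)(1+3\eta)\ge1+2\eta$ because $\eta\le\frac13$. Averaging \eqref{eq:c1}
and \eqref{eq:c2} with weights $1-\eta$ and $\eta$ gives
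\[
\nu(u)^2\le N_1^2+(1+2\eta)N^2V\le N_1^2\big(1+(1+3\eta)V\big).
\]
By \eqref{eq:c0}, $\cN_{4s}(\nu)\le N_1$. This is the first claim in \eqref{eq:shiftP}.

\emph{Transport under the Poincar\'e inequality.}
Let $t=4\kappa$, so that $\cN_t(\nu)\le N$. Given $\psi$, add a constant so that
$\varphi=H_t\psi$ has $\pi(\varphi)=0$. Then
\[
S_t\big((1+\psi)_+\big)\le\sup_{z\ge0}\,(1+\varphi+z)_+e^{-z}.
\]
The right side equals $1+\varphi$ where $\varphi\ge0$ and $e^\varphi$ elsewhere. Its
square is at most $1+2\varphi+2\varphi^2$. Therefore
\[
1+\nu(\psi)\le N\sqrt{1+2\Var_\pi\varphi}\le\tfrac12(N^2+1)+\Var_\pi\varphi .
\]
By the Poincar\'e inequality and \eqref{eq:gain},
$\Var_\pi\varphi\le\kappa\,\pi(|\nabla\varphi|^2)\le\pi(H_{8\kappa}\psi)$. So
$\nu(\psi)-\pi(H_{8\kappa}\psi)\le\frac12(N^2-1)$, and \eqref{eq:kant} gives the
second claim in \eqref{eq:shiftP}.

\emph{The log-Sobolev case.}
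Let $\|\cdot\|_{(a)}$ be the $L^a(\pi)$ norm, with $\|e^f\|_{(0)}=e^{\pi(f)}$. By
\cite[Theorem 2.1]{BGL}, the LSI implies
$\|e^{-H_t(-f)}\|_{(a+t/\kappa)}\le\|e^f\|_{(a)}$ for bounded $f$ and $a,t\ge0$. For
$f=H_t\psi$ we have $-H_t(-f)\ge\psi$. Hence
$\|v\|_{(a+t/\kappa)}\le\|S_tv\|_{(a)}$ for $v\in\cV$.

Let $r=(4s+2\kappa)/(s+2\kappa)$, so that $rs+2(r-1)\kappa=4s$. By \eqref{eq:S},
\[
\nu(u)\le\nu(u^r)^{1/r}\le N^{1/r}\|S_{rs}u\|_{(2r)}\le N^{1/r}\|S_{4s}u\|_{(2)} .
\]
Since $1/r\le1-s/(2\kappa)$, the first claim in \eqref{eq:shiftLS} follows. For the
second, combine \eqref{eq:kant} with
\[
\nu(\psi)\le\log\nu(e^\psi)\le\log N+\log\|S_se^\psi\|_{(2)}
\le\log N+\pi(H_{s+2\kappa}\psi).
\]
This completes the proof. \qed

\medskip
\noindent\textit{Proof of Theorem \ref{thm:main}.}
Let $s=1/60$, and suppose first that $nh\ge1$. For $h\le\frac16$ we can split $n$
into $j\ge nh$ blocks whose lengths $m$ satisfy $mh\in[\frac13,1]$.

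(i) Put $\mathcal D(\nu)=\cN_s(\nu)^2-1$ and $\eta=1/(360\kappa)$. The stepsize
condition ensures $\delta\le\eta/2$. By \eqref{eq:block} and \eqref{eq:shiftP}, each
block satisfies
\[
\mathcal D(\nu q_m)\le e^\delta\big(1+(1-\eta)\mathcal D(\nu)\big)-1
\le e^{-\eta/2}\mathcal D(\nu)+2\delta .
\]
Hence $\mathcal D(\nu q_n)\le e^{-\eta nh/2}\chi^2(\nu|\pi)+8\delta/\eta$. The
transport bound in \eqref{eq:shiftP} gives
\[
\W_2^2(\nu q_n,\pi)\le C\kappa^2dh^3+8\kappa\,\chi^2(\nu|\pi)\,e^{-nh/(720\kappa)} .
\]

(ii) By \eqref{eq:block} and \eqref{eq:shiftLS}, each block satisfies
\[
\log\cN_s(\nu q_m)\le\tfrac\delta2+\big(1-\tfrac1{120\kappa}\big)\log\cN_s(\nu).
\]
Since $S_sv(y)\ge v(x)e^{-|x-y|^2/(2s)}$, Jensen's inequality gives
$\log\cN_s(\delta_x)\le M(\delta_x)/(2s)$ for the point mass $\delta_x$. Iterating and
using the transport bound in \eqref{eq:shiftLS},
\[
\W_2^2(\delta_xq_n,\pi)\le C\kappa^2dh^3+C\kappa\,M(\delta_x)\,e^{-nh/(120\kappa)} .
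\]
Integrate this against $\nu(\dd x)$, using the convexity of $\W_2^2(\cdot,\pi)$.

Now let $nh<1$, so that the exponential factors are bounded below. Cauchy--Schwarz and
Proposition \ref{prop:finite} give
\[
\nu q_n(v)^2\le\big(1+\chi^2(\nu|\pi)\big)\,\pi q_n(v^2)
\le e^\delta\big(1+\chi^2(\nu|\pi)\big)\|S_sv\|_\pi^2 .
\]
With \eqref{eq:shiftP}, this proves (i). For (ii), the case $\nu=\pi$ and
\eqref{eq:shiftLS} give $\W_2^2(\pi q_n,\pi)\le3\kappa\delta$, and synchronous
coupling gives $\W_2(\nu q_n,\pi q_n)\le e^2\sqrt{M(\nu)}$. Undoing the normalization
$L=1$ finishes the proof. \qed

\medskip
\noindent\textit{Proof of Proposition \ref{prop:mix}.}
Divide the bound in Theorem \ref{thm:main}(i) by $\sqrt{\CP}$. The first term becomes
$C(\kappa d(Lh)^3)^{1/2}$, which is at most $\epsilon/2$ for the stated $h$. The second
is at most $\epsilon/2$ once $n\ge C\kappa(Lh)^{-1}\log(2+\chi^2(\nu|\pi)/\epsilon^2)$.
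Case (ii) is identical, since $\kappa M(\nu)/\CLS=LM(\nu)$. \qed

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

\subsection{Sharpness for RKLMC-2G}

We use an oscillatory target, as is done for Heun's method in \cite{CCLZ}. Let
$k=h^{-1/2}$ and $U(x)=\sum_i\big(\frac12x_i^2+\frac h2\cos kx_i\big)$. For small $h$,
a step of \eqref{eq:scheme} with fixed noises is a strict contraction. So $\nu q_n$
converges in $\W_2$ to a unique invariant law, which is a product. Since $\W_2^2$ is
additive over products, it suffices to treat $d=1$.

Let $Y$ have the invariant law, and put $\phi(u)=\E e^{iuY}$. By Theorem
\ref{thm:main}(ii), $\E Y^2$ stays bounded as $h\to0$. With $a=1-h+h^2/2$, the next
iterate is
\[
Y_+=aY+(1-\tfrac{2h}3)\xi+\xi'
+\tfrac12h^{3/2}\big(\tfrac13\sin kY+\tfrac23\sin k\Phi\big)+O(h^{5/2}).
\]
In particular $k(Y_+-Y-\xi-\xi')$ and $k(\Phi-Y-\xi)$ tend to zero in $L^1$.
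Stationarity gives $\phi(2k)=e^{-4}\phi(2k)+o(1)$, so $\phi(2k)=o(1)$.

Let $J=\lceil2\log(1/h)\rceil$ and $u=a^jk$ with $0\le j\le J$. Then $u-k=o(1)$
uniformly in $j$. Expanding $\E e^{iuY_+}$ gives, uniformly in $j$,
\begin{align*}
\phi(u)&=(e^{-1}+o(1))\,\phi(au)
+\tfrac{ih}2\,\E\Big[e^{ik(Y+\xi+\xi')}\big(\tfrac13\sin kY+\tfrac23\sin k(Y+\xi)\big)\Big]+o(h)\\
&=(e^{-1}+o(1))\,\phi(au)-\tfrac h{12}\big(e^{-1}+2e^{-1/4}\big)+o(h).
\end{align*}
Iterate this $J$ times. The remainder is at most $2^{-J}=o(h)$, so
\[
\E\cos kY=-\tfrac14\Theta h+o(h),\qquad
\Theta=\frac{e^{-1}+2e^{-1/4}}{3(1-e^{-1})}=1.0153\ldots
\]
Expanding the density of $\pi$ gives $\pi(\cos k\,\cdot)=-\frac14h+O(h^2)$. The function
$\sqrt h\cos kx$ is $1$-Lipschitz and $(\Theta-1)/4>1/300$, which proves (a).

The same computation shows that the means of $d^{-1}\sum_i\cos kx_i$ under the two
product laws differ by order $h$. By Chebyshev's inequality, their total variation
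distance tends to one when $h\to0$ and $dh^2\to\infty$. This is the near-singularity
mentioned in the introduction.

\subsection{Three-Gradient Schemes}

We pass to a diffusion limit for the radius, in the spirit of \cite{CRR}. Since
$\sum_i\alpha_i\delta_{\gamma_i}\ne\delta_0$, a bump function
$\varphi\in\mathcal C_c^\infty(\R)$ with short support and $|\varphi''|\le\frac14$
satisfies
\[
\Psi:=\sum_i\alpha_i\,\varphi'(\cdot+\gamma_i)\not\equiv\varphi' .
\]
Let $h=d^{-1/2}$, $\varrho(x)=\frac h2(|x|^2-d)$ and
$U(x)=\frac12|x|^2+\varphi(\varrho(x))$. Then
\[
\nabla U(x)=\big(1+h\varphi'(\varrho(x))\big)x,\qquad
|\nabla\varrho(x)|^2=h^2|x|^2=1+2h\varrho(x),\qquad\nabla^2\varrho=hI .
\]
These identities give the stated derivative bounds for large $d$. By the central limit
theorem, the law of $\varrho$ under $\pi$ converges weakly to
$\pi_\infty(\dd r)\propto e^{-r^2-\varphi(r)}\dd r$.

Consider one step from $x$, and let $\zeta=\sqrt2\,\Delta Z/h\sim\mathrm N(0,\frac{2h}3I)$.
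For every $x$,
\begin{equation}\label{eq:radial}
\Phi^i=\big(1-a_ih+O(h^2)\big)x+\big(b_i+O(h)\big)\zeta,\qquad
Y_1=\big(1-h+O(h^2)\big)x+\sqrt2\,\Delta W+O(h)\zeta,
\end{equation}
where the $O(\cdot)$ terms are scalars with deterministic bounds. Below, $O(\cdot)$
refers to bounds in every $L^p(\PP)$.

Suppose first that $r=\varrho(x)$ lies in a fixed compact set. Then $|x|=O(h^{-1})$,
$h|\zeta|^2=\frac23+O(h)$ and $h\langle x,\zeta\rangle=O(h^{1/2})$. So
$\varrho(\Phi^i)=r+\gamma_i+O(h^{1/2})$, and \eqref{eq:order} gives
\[
Y_1=\big(1-h+\tfrac12h^2-h^2\Psi(r)\big)x+\big(\sqrt2\,\Delta W-h\zeta\big)+O(h^{3/2}).
\]
The Gaussian term has variance $2h-2h^2+O(h^3)$ in each coordinate. Expanding
$|Y_1|^2$ shows that $\varrho(Y_1)-r$ has mean $-h(2r+\Psi(r))+O(h^{3/2})$, second
moment $2h+O(h^{3/2})$, and third absolute moment $O(h^{3/2})$.

For arbitrary $x$, \eqref{eq:radial} together with $h^2|x|^2=1+2hr$ and
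$h|\Delta W|^2=1+O(h)$ gives $\varrho(Y_1)-r=O\big(h^{1/2}(1+|r|)\big)$. By Markov's
inequality with $p=4$, the chance that $\varrho(Y_1)$ lands in a given compact set is
$O(h^2)$, uniformly over large $|r|$. Taylor's formula now gives, for
$f\in\mathcal C_c^\infty(\R)$,
\[
\sup_x\big|h^{-1}\big(q_1(f\circ\varrho)-f\circ\varrho\big)(x)
-(\mathcal Af)(\varrho(x))\big|\to0\quad(d\to\infty),\qquad
\mathcal Af=f''-(2r+\Psi)f' .
\]

Integration by parts gives $\pi_\infty(\mathcal Af)=\pi_\infty\big((\varphi'-\Psi)f'\big)$.
Since $\varphi'-\Psi$ is nonzero with compact support, we can choose $f$ so that this
equals $1$. The function $(\mathcal Af)\circ\varrho$ is $K$-Lipschitz with $K$
independent of $d$. Let $d$ be large, and suppose that $\W_2(\nu q_n,\pi)\le1/(4K)$ for
all large $n$. Then
\[
\nu q_{n+1}(f\circ\varrho)-\nu q_n(f\circ\varrho)\ge h/2
\]
for all large $n$, which is impossible because $f$ is bounded. This proves (b) with
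$c_0=1/(4K)$. \qed

\end{document}
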